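\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PoA}{\mathrm{PoA}}

\title{Exact worst-case price of anarchy of delay-aware load balancing in loaded or homogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the load balancing game of Skowron and Rzadca. Each of $m$ organizations owns a server and splits its requests among all the servers so as to minimize their total latency. A request pays a fixed communication delay and a handling time proportional to the load of its server. The price of anarchy was previously estimated, up to second-order terms, for heavily loaded networks with equal speeds and equal delays.

We remove the homogeneity assumption and find the exact worst case. For arbitrary speeds with mean $s$, arbitrary delays of at most $c$, and average load $l_{av}\ge 4cs$, it equals $1+(1-1/m)\,x(1-x)$, where $x=2cs/l_{av}$. The threshold $4cs$ cannot be lowered.

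For homogeneous networks we remove the assumption on the load: the worst case over all loads is exactly $1+(m-1)/(4m)$. Finally, for arbitrary speeds and loads, and symmetric delays obeying the triangle inequality, the worst case over all network sizes lies between $1.4047$ and $1.4063$. This is below the value $3/2$ known for general atomic splittable games with affine costs.
\end{abstract}

\section{Introduction}

Organizations that pool their servers can absorb a local peak of demand by sending requests elsewhere. Sending takes time, so it pays off only if it saves enough waiting. An organization that decides alone, however, counts only the waiting of its own users. It may export requests even when all the servers are equally busy, because on a foreign server they mostly slow down other people. When everybody does this, the loads stay the same and the communication is wasted.

Skowron and Rzadca~\cite{SR} modeled this situation as a game among $m$ organizations and studied its price of anarchy ($\PoA$). They analyzed \emph{homogeneous} networks, in which every server has speed $s$ and every link has delay $c$. With $l_{av}$ denoting the average load and $x=2cs/l_{av}$, they proved $\PoA\le 1+x+x^2/4$, and they gave instances whose ratio tends to $1+x-x^2$ as $m$ grows. The upper bound diverges as the load decreases, and it does not cover unequal speeds or delays. For those cases their evidence came from simulations, in which the ratio did not exceed $1.15$ and heterogeneous networks behaved no worse than homogeneous ones.

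The other known guarantee comes from the theory of atomic splittable congestion games. For affine costs it gives $\PoA\le(3m+1)/(2m+2)<3/2$~\cite{CCS}, and $3/2$ is tight for that class~\cite{RS}. This bound uses neither the load nor the geometry of the network.

We prove three results.
(i) For arbitrary speeds with mean $s$, arbitrary delays of at most $c$, and $l_{av}\ge4cs$, the worst price of anarchy is exactly $1+(1-1/m)\,x(1-x)$, for every $m\ge 2$ (Theorem~\ref{thm:loaded}). A homogeneous network attains this value, so under such loads heterogeneity cannot make the worst case worse.
(ii) Over all loads, the worst price of anarchy of a homogeneous network is exactly $1+(m-1)/(4m)$. With equal delays and arbitrary speeds it stays below $5/4$ (Theorem~\ref{thm:hom}).
(iii) With symmetric delays obeying the triangle inequality, and arbitrary speeds, loads and $m$, the worst case lies between $774/551>1.4047$ and $45/32<1.4063$ (Theorem~\ref{thm:metric}). Thus, without a lower bound on the load, heterogeneity does make the worst case worse.

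\section{Mathematical model}

\noindent\textbf{Organizations, servers, delays}\quad
We use the model of~\cite{SR}. There are $m\ge2$ organizations. Organization $i$ has a divisible load $n_i\ge0$ and a server of speed $s_i>0$. The delay from $i$ to server $j$ is a finite number $c_{ij}\ge0$, and $c_{ii}=0$. The delays are \emph{equal} if $c_{ij}=c$ for all $i\ne j$. They are \emph{metric} if $c_{ij}=c_{ji}$ and $c_{ik}\le c_{ij}+c_{jk}$ for all $i,j,k$ (co-located servers are allowed). A network with equal delays and equal speeds is \emph{homogeneous}. We write
\[
s=\frac1m\sum_j s_j,\qquad l_{av}=\frac1m\sum_i n_i,\qquad \tau=\frac{l_{av}}{2s},
\]
and we assume $l_{av}>0$.
\medskip

\noindent\textbf{Processing times}\quad
In a \emph{solution}, organization $i$ sends $r_{ij}\ge0$ requests to server $j$, with $\sum_jr_{ij}=n_i$. The load of server $j$ is $l_j=\sum_ir_{ij}$, and the cost of organization $i$ is
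\[
C_i=\sum_j r_{ij}\Big(\frac{l_j}{2s_j}+c_{ij}\Big).
\]

\noindent\textbf{Averages over servers}\quad
We give server $j$ the weight $w_j=s_j/(ms)$. The weights sum to one, and $\E$, $\Var$ and $\Cov$ refer to this distribution on the servers. For a function $F$ on the servers we put $\tilde F=F-\E F$. For a number $\xi$ we put $\xi_+=\max(\xi,0)$ and $\xi_-=\max(-\xi,0)$. We will use the identity
\begin{equation}\label{eq:pairs}
\Var F=\sum_{j,k}w_jw_k\big(F(j)-F(k)\big)_+^2 .
\end{equation}
We describe a solution by the functions $u_i(j)=r_{ij}/(2s_j)$, and we set $p=\sum_iu_i$ and $c_i(j)=c_{ij}$. Thus $p(j)$ is the handling time on server $j$. The means $\E u_i=n_i/(2ms)$ and $\E p=\tau$ are the same in all solutions. The total cost is $\sum_iC_i=2ms\,C(u)$, where
\begin{equation}\label{eq:cost}
C(u)=\E [p^2]+\sum_i\E[c_iu_i]\ \ge\ \tau^2+\Var p .
\end{equation}

\noindent\textbf{Problem formulation}\quad
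A solution is a Nash equilibrium if no organization can lower its cost by redistributing its own requests. The price of anarchy of an instance is the largest ratio $C(u)/C(y)$, where $u$ is an equilibrium and $y$ is any solution.

The cost $C_i$ is convex in the variables of organization $i$. Its derivative in $r_{ij}$ is $f_i(j)+c_{ij}$, where $f_i=p+u_i$. Hence $u$ is an equilibrium if and only if there are numbers $\lambda_i$ such that
\begin{equation}\label{eq:kkt}
f_i(j)+c_{ij}\ge\lambda_i\quad\text{for all $i,j$, with equality when }u_i(j)>0 .
\end{equation}
Equivalently,
\begin{equation}\label{eq:shape}
u_i(j)=\big(\lambda_i-c_{ij}-p(j)\big)_+,\qquad\text{that is,}\qquad f_i(j)=\max\big(p(j),\,\lambda_i-c_{ij}\big).
\end{equation}
An equilibrium exists, since a solution minimizing $\frac12\E[p^2+\sum_iu_i^2]+\sum_i\E[c_iu_i]$ satisfies~\eqref{eq:kkt}. From now on $u$ is an equilibrium, $y$ is an arbitrary solution, and $q=\sum_iy_i$.

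\section{Equilibrium and the optimal solution}

This section contains two lemmas valid in every network. The first shows that the delays limit how much an equilibrium can vary between servers.

\begin{lemma}\label{lem:lip}
Let $j,k$ be servers, and let $d\ge0$ satisfy $c_{ik}\le c_{ij}+d$ for all $i$. Then $p(j)\le p(k)+d$, and $f_i(j)\le f_i(k)+d$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $p(j)>p(k)+d$. Then $c_{ij}+p(j)>c_{ik}+p(k)$, so \eqref{eq:shape} gives $u_i(j)\le u_i(k)$ for all $i$. Summing over $i$ yields $p(j)\le p(k)$, a contradiction. The second claim follows from the first and the formula for $f_i$ in~\eqref{eq:shape}.
\end{proof}

We may take $d=c$ when all delays are at most $c$, and $d=c_{jk}$ when the delays are metric.

To compare the equilibrium with other solutions, define
\[
G=\max_i\tilde u_i,\qquad D=\max_i\tilde f_i=\tilde p+G .
\]
For each server $j$ choose a \emph{leader} $o(j)$, that is, an organization attaining these maxima at $j$. Let $H_i$ be the set of servers led by $i$, let $\eta_i$ be its indicator, and let $\omega_i=\E\eta_i$ be its weight. For a real parameter $t$ put
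\[
g_i=\tilde u_i-t\Big(\eta_i-\frac1m\Big),\qquad T=\sum_i\E [g_i^2].
\]
We think of $T$ as the squared distance from the pattern in which every organization leads a $1/m$ share of the network and exceeds a uniform spread there by $t$.

\begin{lemma}\label{lem:gap}
For every choice of leaders and every $t$,
\[
C(u)-C(y)\le(\tau-2t)\E D+\Big(1-\frac1m\Big)t^2+\Cov(D,q)-\Var q-T .
\]
\end{lemma}

\begin{proof}
Since $\E y_i=\E u_i$, condition \eqref{eq:kkt} gives $\E[(f_i+c_i)(y_i-u_i)]\ge0$. Hence
\[
\E[c_i(u_i-y_i)]\le\E[\tilde f_i(y_i-u_i)].
\]
We sum over $i$ and add $\E [p^2]-\E [q^2]=\Var p-\Var q$. Using $\sum_i\E[\tilde f_iu_i]=\Var p+\sum_i\Var u_i$ and $\sum_i\tilde f_iy_i\le Dq$, we get
\[
C(u)-C(y)\le\tau\E D+\Cov(D,q)-\Var q-\sum_i\Var u_i .
\]
At every server, $\sum_i(\eta_i-1/m)^2=1-1/m$ and $\sum_i\tilde u_i(\eta_i-1/m)=G-\tilde p/m$. As $\E G=\E D$, expanding the squares in $T$ gives
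\[
\sum_i\Var u_i=T+2t\E D-(1-1/m)t^2 .
\]
Substituting this into the previous inequality proves the lemma.
\end{proof}

\section{Selfish organizations}

In this section we derive the exact bounds. In both cases the main step is to bound $\Var D$ by a small multiple of $T$, which controls the covariance in Lemma~\ref{lem:gap}.

\subsection{Loaded heterogeneous network}

Here the speeds are arbitrary, and we assume only that $c_{ij}\le c$ for all $i,j$. The delays need not be symmetric or obey the triangle inequality.

\begin{lemma}\label{lem:four}
If all delays are at most $c$ and $t=c$, then $\Var D\le4T$.
\end{lemma}

\begin{proof}
Let $T_h=\sum_{k\in H_h}w_k\sum_ig_i(k)^2$, so that $\sum_hT_h=T$. Let $V_h$ be the variance of $D$ conditioned on $H_h$, with $V_h=0$ if $H_h$ is empty. We split the sum~\eqref{eq:pairs} for $D$ according to the leaders of $j$ and $k$.

If $j\in H_i$ and $k\in H_h$ with $i\ne h$, then Lemma~\ref{lem:lip} gives
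\[
D(j)-D(k)=\tilde f_i(j)-\tilde f_h(k)\le c+\tilde u_i(k)-\tilde u_h(k)=g_i(k)-g_h(k).
\]
Hence $(D(j)-D(k))_+^2\le2\sum_{i'}g_{i'}(k)^2$. The pairs with $k\in H_h$ and $j\notin H_h$ therefore contribute at most $2(1-\omega_h)T_h$. The pairs inside $H_h$ contribute exactly $\omega_h^2V_h$. So
\begin{equation}\label{eq:split}
\Var D\le2T+\sum_h\big(\omega_h^2V_h-2\omega_hT_h\big).
\end{equation}

Next we bound $V_h$. Since $\sum_ig_i=\tilde p$, on $H_h$ the function $D$ differs by a constant from $g_h+\sum_ig_i$, and hence also from $\tilde g_h+\sum_i\tilde g_i$. By the Cauchy--Schwarz inequality, $(\xi_h+\sum_i\xi_i)^2\le(m+3)\sum_i\xi_i^2$ for all $\xi\in\mathbb R^m$. A variance is at most the mean squared distance from any constant, so
\begin{equation}\label{eq:cell}
\omega_hV_h\le(m+3)T_h,\qquad \sum_h\omega_hV_h\le(m+3)\sum_i\Var g_i .
\end{equation}
Moreover, $D=\tilde f_h$ on $H_h$, and by Lemma~\ref{lem:lip} this function takes values in an interval of length $c$. Thus $V_h\le c^2/4$. Since $\E g_h=-c(\omega_h-1/m)$, this gives
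\begin{equation}\label{eq:mean}
(\omega_h-1/m)^2V_h\le\tfrac14(\E g_h)^2 .
\end{equation}

Finally, $\omega^2\le\frac43\big(\omega/m+(\omega-1/m)^2\big)$ for every $\omega$, because the difference of the two sides is $\frac13(\omega-2/m)^2$. We apply the first inequality of~\eqref{eq:cell}, then this bound, and then the second inequality of~\eqref{eq:cell} together with~\eqref{eq:mean}:
\begin{align*}
\sum_h\big(\omega_h^2V_h-2\omega_hT_h\big)
&\le\frac{m+1}{m+3}\sum_h\omega_h^2V_h\\
&\le\frac{4(m+1)}{3(m+3)}\sum_h\Big(\frac{\omega_hV_h}{m}+\Big(\omega_h-\frac1m\Big)^2V_h\Big)\\
&\le\frac{4(m+1)}{3m}\sum_i\Var g_i+\frac13\sum_i(\E g_i)^2\ \le\ 2T .
\end{align*}
The last step uses $m\ge2$. Together with~\eqref{eq:split}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:loaded}
Fix $m\ge2$, $s>0$, $c>0$ and $l_{av}\ge4cs$. Every instance with $m$ servers of mean speed $s$, average load $l_{av}$ and delays of at most $c$ satisfies
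\begin{equation}\label{eq:main}
\PoA\le1+\Big(1-\frac1m\Big)\frac{2cs}{l_{av}}\Big(1-\frac{2cs}{l_{av}}\Big).
\end{equation}
Equality holds for the homogeneous network with delay $c$ and equal initial loads. For every $l_{av}<4cs$, some instance with delays of at most $c$ violates~\eqref{eq:main}.
\end{theorem}

\begin{proof}
(upper bound) The assumption on the load says that $\tau\ge2c$. Take $t=c$. By Lemma~\ref{lem:lip},
\[
\E D=\sum_i\Cov(f_i,\eta_i)=\sum_i\ \sum_{j\in H_i,\,k\notin H_i}w_jw_k\big(f_i(j)-f_i(k)\big)\le c\sum_i\omega_i(1-\omega_i)\le c\Big(1-\frac1m\Big).
\]
By Lemma~\ref{lem:four}, $\Cov(D,q)-\Var q\le\frac14\Var D\le T$. Lemma~\ref{lem:gap} now gives
\[
C(u)-C(y)\le\Big(1-\frac1m\Big)\big(c(\tau-2c)+c^2\big)=\Big(1-\frac1m\Big)c(\tau-c).
\]
Since $C(y)\ge\tau^2$ and $c/\tau=2cs/l_{av}$, we obtain~\eqref{eq:main}.

(tightness) We use the instance of~\cite{SR}: a homogeneous network with $n_i=l_{av}$ for all $i$. Keeping all requests local costs $\tau^2$, which is optimal by~\eqref{eq:cost}. Let
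\[
u_i(j)=\frac{\tau-c}{m}\quad(j\ne i),\qquad u_i(i)=\frac{\tau-c}{m}+c .
\]
Then $p=\tau$ on every server and $f_i(j)+c_{ij}$ does not depend on $j$, so $u$ is an equilibrium. Its cost is $\tau^2+(1-1/m)c(\tau-c)$, which gives equality in~\eqref{eq:main}.

(threshold) If $\tau<2c$, take the same instance with the delay $\tau/2<c$. Its ratio is $1+\frac14(1-1/m)$. This exceeds the right-hand side of~\eqref{eq:main}, because $x(1-x)<1/4$ for $x>1/2$.
\end{proof}

The lower estimate $1+x-x^2$ stated in~\cite{SR} omits a term of order $1/m$. By Theorem~\ref{thm:loaded}, for $x\le1/2$ it is the limit of the worst case as $m\to\infty$, and no finite network attains it.

\subsection{Homogeneous network under arbitrary load}

We now allow any load and assume that the delays are equal. The speeds may differ unless we say otherwise.

\begin{lemma}\label{lem:five}
Assume that the delays are equal. Let $\kappa=1-1/m$ if the speeds are also equal, and $\kappa=1$ otherwise. The leaders can be chosen so that $\Var D\le(4+\kappa)T$ for every $t$.
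\end{lemma}

\begin{proof}
Let $c$ be the common delay. Formula~\eqref{eq:shape} has two consequences.
\begin{enumerate}
\item[(a)] If $p(j)>p(k)$, then $u_i(j)\le u_i(k)$ for every $i\ne j$, because $c_{ij}=c\ge c_{ik}$.
\item[(b)] We have $u_j(j)\ge u_j(k)$ for all $j,k$, because $p(j)\le p(k)+c$ by Lemma~\ref{lem:lip}. In particular $\tilde u_j(j)\ge0$.
\end{enumerate}

(two equal servers) Suppose first that $m=2$ and $s_1=s_2$. By (b), $\tilde u_1=(a_1,-a_1)$ and $\tilde u_2=(-a_2,a_2)$ with $a_1,a_2\ge0$, so we may take $o(j)=j$. Then $D=(2a_1-a_2,\,2a_2-a_1)$, and
\[
\Var D=\tfrac94(a_1-a_2)^2\le\tfrac92\big((a_1-t/2)^2+(a_2-t/2)^2\big)=\tfrac92T,
\]
as required. We exclude this case from now on.

(choice of leaders) Let $z$ maximize $\tilde f_i(i)$ over all $i$, and put $M=\tilde f_z(z)$. By Lemma~\ref{lem:lip}, $D\ge\tilde f_z\ge M-c$ on every server. Let $R=\{j:\tilde u_j(j)<G(j)\}$ be the set of servers that cannot be led by their owners.

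Take $j\in R$, and let $i$ attain the maximum at $j$. Then $i\ne j$, and $\tilde u_i(j)>0$ by (b). So $u_i(j)>0$, and \eqref{eq:kkt} gives $f_i(j)=\lambda_i-c\le f_i(i)-c$. Therefore
\[
D(j)=\tilde f_i(j)\le M-c\le\tilde f_z(j)\le D(j).
\]
Thus $D(j)=M-c$, and $z$ attains the maximum at $j$. In particular $z\notin R$. We choose $o(j)=z$ for $j\in R$ and $o(j)=j$ for $j\notin R$. Outside $R$ we have $D(j)=\tilde f_j(j)\le M=D(z)$. So $D$ takes its minimum at every server of $R$ and its maximum at $z$.

(one pair of servers) Consider a pair $(j,k)$ with $D(j)>D(k)$. By the previous step, $j\notin R$ and $k\ne z$. Put
\[
h=o(k),\qquad\delta=p(j)-p(k),\qquad\gamma_{jk}=G(j)-G(k),
\]
so that $D(j)-D(k)=\delta+\gamma_{jk}$. Let $\beta_{jk}=g_h(j)_++g_j(k)_-$ if $h\ne j$, and $\beta_{jk}=0$ if $h=j$. We claim that
\begin{equation}\label{eq:onepair}
D(j)-D(k)\le2|\gamma_{jk}|+\beta_{jk}.
\end{equation}
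This is clear if $\delta\le0$. If $\delta>0$, then by (a) all terms with $i\ne j$ in $\delta=\sum_i(u_i(j)-u_i(k))$ are nonpositive. For $h=j$ we keep only the term $i=j$ and get $\delta\le\gamma_{jk}$. For $h\ne j$ we keep the terms $i=j$ and $i=h$ and get
\[
\delta\le\gamma_{jk}+\tilde u_h(j)-\tilde u_j(k)=\gamma_{jk}+g_h(j)-g_j(k).
\]
The equality holds because $h$ does not lead server $j$ and $j$ does not lead server $k$. This proves~\eqref{eq:onepair}.

(summation) Write $T=T'+T''$, where
\[
T'=\sum_jw_j\,g_{o(j)}(j)^2,\qquad T''=\sum_jw_j\sum_{i\ne o(j)}g_i(j)^2 .
\]
Below, the sums over $(j,k)$ run over the pairs with $D(j)>D(k)$. Each unordered pair occurs at most once, and $G(j)-g_{o(j)}(j)$ does not depend on $j$. Hence
\begin{equation}\label{eq:gamma}
\sum_{(j,k)}w_jw_k\gamma_{jk}^2\le\Var G\le T'.
\end{equation}

Let $W_k$ be the total weight of $R$ if $k\in R$, and let $W_k=w_k$ otherwise. Every pair with $h\ne j$ satisfies $w_j+W_k\le\kappa$. For $\kappa=1$ this holds because $j\notin R$ and $j\ne k$. For equal speeds and $m\ge3$ there are two cases. If $k\notin R$, then $w_j+W_k=2/m\le1-1/m$. If $k\in R$, then $j\ne h=z$, so the set $R\cup\{j\}$ misses the server $z$.

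For these pairs the Cauchy--Schwarz inequality gives
\[
w_jw_k\beta_{jk}^2\le\kappa\Big(w_j\frac{w_k}{W_k}\,g_h(j)_+^2+w_k\,g_j(k)_-^2\Big).
\]
For a fixed $h$, the ratios $w_k/W_k$ over the servers $k\ne z$ led by $h$ sum to at most one. Indeed, these servers form the set $R$ if $h=z$, and a subset of $\{h\}$ otherwise. Consequently
\begin{equation}\label{eq:beta}
\sum_{(j,k)}w_jw_k\beta_{jk}^2\le\kappa\sum_jw_j\sum_{i\ne o(j)}\big(g_i(j)_+^2+g_i(j)_-^2\big)=\kappa T''.
\end{equation}
Since $(2|\gamma|+\beta)^2\le(4+\kappa)(\gamma^2+\beta^2/\kappa)$, the relations \eqref{eq:pairs} and \eqref{eq:onepair}--\eqref{eq:beta} yield $\Var D\le(4+\kappa)(T'+T'')$.
\end{proof}

\begin{theorem}\label{thm:hom}
In a homogeneous network of $m$ servers with arbitrary initial loads,
\[
\PoA\le1+\frac{m-1}{4m},
\]
with equality when all initial loads are $4cs$. In a network with equal delays, arbitrary speeds and arbitrary loads, $\PoA<5/4$, and no smaller constant holds for all $m$.
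\end{theorem}

\begin{proof}
(upper bound) Take $t=\tau/2$, and take $\kappa$ and the leaders from Lemma~\ref{lem:five}. Then
\[
\Cov(D,q)\le\frac{\Var D}{4+\kappa}+\frac{4+\kappa}{4}\Var q\le T+\Big(1+\frac\kappa4\Big)\Var q .
\]
Lemma~\ref{lem:gap} and \eqref{eq:cost} give
\[
C(u)-C(y)\le\Big(1-\frac1m\Big)\frac{\tau^2}{4}+\frac\kappa4\Var q\le\frac\kappa4\,C(y).
\]
The last inequality is strict when $\kappa=1$.

(tightness) Apply the equality case of Theorem~\ref{thm:loaded} with $l_{av}=4cs$. The resulting ratio tends to $5/4$ as $m\to\infty$.
\end{proof}

For every $m\ge3$ this worst case exceeds the largest ratio, $1.15$, seen in the simulations of~\cite{SR}.

\section{Extension: metric delays under arbitrary load}

In this section we drop both homogeneity and the assumption on the load. The constant $5/4$ no longer suffices, but metric delays keep the price of anarchy away from $3/2$.

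\begin{theorem}\label{thm:metric}
Every instance with metric delays has $\PoA\le45/32=1.40625$. The supremum of $\PoA$ over such instances, with any number of servers, is at least $774/551>1.4047$.
\end{theorem}

\begin{proof}
(upper bound) Let $\alpha=13/90$, so that $1-2\alpha=32/45$. We bound the optimum from below using a mixture of the two largest values $f_i(j)$ at each server:
\[
\phi(j)=\max_{i\ne h}\big((1-\alpha)f_i(j)+\alpha f_h(j)\big).
\]
By Lemma~\ref{lem:lip} and the symmetry of the delays, $|f_h(i)-f_h(j)|\le c_{ij}$ for all $h,i,j$. So $c_{ij}\ge\phi(i)-\phi(j)$, and
\[
C(y)\ge\E[q^2-\phi q]+\sum_i\phi(i)\E y_i\ge\sum_i\phi(i)\E u_i-\tfrac14\E[\phi^2] .
\]
Since $C(u)=\sum_i\E[u_i(p+c_i)]$, it follows that $C(y)-(1-2\alpha)C(u)\ge\sum_jw_jQ_j$, where
\[
Q_j=\sum_iu_i(j)\Big[\phi(i)-(1-2\alpha)\big(p(j)+c_{ij}\big)\Big]-\tfrac14\phi(j)^2 .
\]
It suffices to show that $Q_j\ge0$.

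Fix $j$ and write $p$ for $p(j)$. If $u_i(j)>0$, then $f_i(i)\ge\lambda_i=f_i(j)+c_{ij}$ by~\eqref{eq:kkt}. For every $h\ne i$ we also have $f_h(i)\ge f_h(j)-c_{ij}$. Hence, for such $i$ and every $h\ne i$, the square bracket is at least
\[
2\alpha p+(1-\alpha)u_i(j)+\alpha u_h(j).
\]
Let $a\ge b$ be the two largest of the numbers $u_i(j)$, held by distinct organizations $i_1$ and $i_2$. We use $h=i_2$ for $i=i_1$, and $h=i_1$ for all other $i$. As $\phi(j)=p+(1-\alpha)a+\alpha b$, we obtain
\begin{align*}
Q_j&\ge2\alpha p^2+(1-\alpha)(a^2+b^2)+\alpha ab+\alpha a(p-a)-\tfrac14\big(p+(1-\alpha)a+\alpha b\big)^2\\
&=\frac{26p^2+64a^2+77b^2+13ab+13ap}{90}-\frac{(90p+77a+13b)^2}{32400}\\
&=\frac{5(42p-153a-39b)^2+4(683a^2-10231ab+46313b^2)}{226800}.
\end{align*}
This is nonnegative, because $10231^2=104673361<126527116=4\cdot683\cdot46313$.

(lower bound) We prescribe the numbers $\lambda_i$ and derive the initial loads from them. Given the delays and the $\lambda_i$, the equation
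\[
p(j)=\sum_i\big(\lambda_i-c_{ij}-p(j)\big)_+
\]
has a unique solution for each $j$. Then \eqref{eq:shape} defines functions $u_i$ that do not depend on the speeds. For any speeds, $u$ is an equilibrium of the instance with $n_i=\sum_j2s_ju_i(j)$.

Our network is a star with $2K+1$ organizations. Organization $i$ lies at distance $d_i$ from the center, and $c_{ij}=d_i+d_j$ for $i\ne j$. These delays are metric. For $\varepsilon>0$ the parameters are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
type & number & $d_i$ & $2s_i$ & $\lambda_i$\\
\hline
leaf & $K$ & $7/2$ & $1$ & $33+9/K$\\
central & $K$ & $0$ & $\varepsilon$ & $59/2+10/K$\\
remote & $1$ & $59/2+10/K$ & $1/\varepsilon$ & $0$\\
\hline
\end{tabular}
\end{center}

On a leaf server $p=26$: its owner contributes $7+9/K$, each other leaf contributes $9/K$, and each central organization contributes $10/K$. On the remote server $p=0$, and the remote organization has no load. For a fixed $K$, the central servers carry $O(\varepsilon)$ requests.

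Let $\varepsilon\to0$. The initial load of a leaf tends to $16$, and that of a central organization tends to $10$. The equilibrium cost $\sum_iC_i$ tends to
\[
K\Big(26^2+7\cdot9\cdot\frac{K-1}{K}+\frac72\cdot10\Big)=774K-63 .
\]
Now let the leaves keep their requests, and let the central organizations send theirs to the remote server. The cost of this solution tends to
\[
K\Big(16^2+10\Big(\frac{59}{2}+\frac{10}{K}\Big)\Big)=551K+100 .
\]
Letting $K\to\infty$ gives the ratio $774/551$.
\end{proof}

\section{Related work}

The closest work is that of Skowron and Rzadca~\cite{SR}. The model and the equal-load instance that makes Theorems~\ref{thm:loaded} and~\ref{thm:hom} tight are theirs, and Lemma~\ref{lem:lip} plays the role of their bound on load differences in homogeneous networks. Their upper bound charges every request the full delay. The matching upper bounds given here rest on the variance estimates of Lemmas~\ref{lem:four} and~\ref{lem:five}. Their later paper~\cite{SR2} develops optimization algorithms for more general load functions.

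Wasteful mutual forwarding was described earlier by Kameda and Pourtallier~\cite{KP}. They study symmetric systems of computers with identical arrival processes, and in their model the resulting loss can be unbounded. Kishor and Niyogi~\cite{KN} also find an unbounded price of anarchy, for heterogeneous M/M/1 servers. Our bounds depend on the handling time being linear in the load.

The game is an atomic splittable congestion game with affine costs, in which each link is a resource of constant cost. Harks and Timmermans~\cite{HT} compute equilibria in polynomial time for a class that contains it. The price of anarchy of atomic splittable games was bounded by Cominetti, Correa and Stier-Moses~\cite{CCS} and by Harks~\cite{H}, and determined by Roughgarden and Schoppmann~\cite{RS}. The variational inequality that opens the proof of Lemma~\ref{lem:gap}, and the reduction to one inequality per server in Theorem~\ref{thm:metric}, come from this line of work. In their respective settings, Theorems~\ref{thm:loaded} and~\ref{thm:hom} improve on the general bound $(3m+1)/(2m+2)$ for every $m\ge2$, and Theorem~\ref{thm:metric} improves on it for $m\ge10$.

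Bounding a transport cost from below by a Lipschitz function, as we do with $\phi$, is the easy direction of Kantorovich duality. The remote server in our star acts as the constant link in Pigou's example, which gives the tight ratio $4/3$ for nonatomic games with affine costs~\cite{RT}. For nonatomic games, the price of anarchy under heavy load is studied in~\cite{CBCS}.

\section{Conclusions}

When the average load is at least $4cs$, the worst network with $m$ servers of mean speed $s$ and delays of at most $c$ is the homogeneous one with equal loads. Its price of anarchy is $1+(1-1/m)\,x(1-x)$, where $x=2cs/l_{av}$. At any load, selfishness costs less than $25\%$ if the delays are equal, and less than $41\%$ if they are metric.

Two questions remain open. For metric delays, our upper and lower bounds differ by less than $0.0016$, but we have not found the exact constant. For a prescribed average load below $4cs$, Theorems~\ref{thm:hom} and~\ref{thm:metric} give guarantees, but they do not determine the worst case as a function of the load and the delay.

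\end{document}
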